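# On the Almost Sure Convergence of Zoutendijk's LP Method on Polytopes and the Limits of SVM$^{\text{light}}$ Decomposition

Claude

*Autonomous unpublished manuscript*

***Abstract*—The software SVM$^{\text{light}}$ selects its working set by a sparse form of the linear program (LP) in Zoutendijk's method of feasible directions. Zoutendijk's method can jam at a nonstationary point, whereas Lin proved that SVM$^{\text{light}}$ converges under a positive definiteness assumption. We show that for general linear constraints the comparison is reversed. On any polytope, from any fixed starting point, and for any objective with Lipschitz gradient, Zoutendijk's LP method has only stationary limit points after almost every perturbation of the objective. No anti-zigzagging device is used. The perturbation is linear for the Armijo rule and is an arbitrarily small power series for exact line search. In contrast, for every working set size $q\ge6$ there are five equality constraints under which the decomposition method, started at zero, fails for every kernel matrix once $C$ is small enough. We also prove that the decomposition method converges for every smooth convex objective and every $q\ge2$ if the lines spanned by the columns of the constraint matrix are linearly independent. Every dependent family of lines admits strictly convex counterexamples for all large $q$.**

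***Index Terms*—Decomposition methods, feasible directions, generic convergence, jamming, support vector machines (SVMs).**

## I. Introduction

Training a support vector machine (SVM) on $l$ examples with labels $y_i=\pm1$ amounts to solving

$$\min\ \tfrac12\alpha^TQ\alpha-e^T\alpha\quad\text{subject to}\quad y^T\alpha=0,\quad 0\le\alpha_i\le C, \tag{1}$$

where $Q$ is positive semidefinite and $e$ is the vector of ones. Other formulations have more equality constraints. For example, a semiparametric SVM [17] has one for each unregularized basis function, and its coefficients are arbitrary. We therefore consider

$$\min\ f(\alpha)\quad\text{subject to}\quad A\alpha=\Delta,\quad l_i\le\alpha_i\le u_i,\quad i=1,\dots,l, \tag{2}$$

with finite bounds $l_i<u_i$. Let $\Omega$ be the feasible region and $T(\alpha)$ the cone of feasible directions at $\alpha$. Throughout, $f$ is continuously differentiable near $\Omega$. A point is *stationary* if $\nabla f(\alpha)^Td\ge0$ for all $d\in T(\alpha)$.

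Zoutendijk [23] obtains a search direction from the linear program

$$\min\ \nabla f(\alpha^k)^Td\quad\text{subject to}\quad d\in T(\alpha^k)\cap K, \tag{3}$$

where $K=[-1,1]^l$. When discussing this method we allow $\Omega=\{\alpha\mid h_i^T\alpha\le c_i\text{ for all }i\}$ to be any polytope, and $K$ to be any polytope with the origin in its interior.

*Algorithm I.1—Zoutendijk's LP Method:* Given $\alpha^1\in\Omega$, repeat the following for $k=1,2,\dots$

1) Find a vertex solution $d^k$ of (3). Stop if the optimal value is zero.
2) Let $\bar t_k$ be the largest $t$ with $\alpha^k+td^k\in\Omega$. Choose $t_k$ by one of two rules.
   - *Exact rule:* $t_k$ minimizes $f(\alpha^k+td^k)$ on $[0,\bar t_k]$.
   - *Armijo rule:* for fixed $\beta,\sigma\in(0,1)$, $t_k$ is the first $t$ among $\bar t_k,\beta\bar t_k,\beta^2\bar t_k,\dots$ with $f(\alpha^k+td^k)\le f(\alpha^k)+\sigma t\nabla f(\alpha^k)^Td^k$.
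3) Set $\alpha^{k+1}=\alpha^k+t_kd^k$.

We call a step *full* if $t_k=\bar t_k$. In SVM$^{\text{light}}$, Joachims [8] limits the number of nonzero components of $d$:

$$\min\ \nabla f(\alpha^k)^Td\quad\text{subject to}\quad d\in T(\alpha^k)\cap[-1,1]^l,\quad|\{i\mid d_i\ne0\}|\le q. \tag{4}$$

His method was designed for (1), but it makes sense for (2).

*Algorithm I.2—Decomposition Method:* Given $\alpha^1\in\Omega$, repeat the following for $k=1,2,\dots$

1) Find any solution $d^k$ of (4). Stop if the optimal value is zero. Otherwise let the working set be $B=\{i\mid d^k_i\neq0\}$.
2) Let $\alpha^{k+1}$ be any minimizer of $f$ among the points of $\Omega$ that agree with $\alpha^k$ outside $B$.

Neither (3) nor (4) sees a constraint that is almost, but not exactly, active. The steps may therefore shrink so fast that the iterates converge to a nonstationary point. Wolfe [22] gave the classical example, for the Euclidean normalization. The standard remedies change the method so that it takes nearby constraints into account [1], [20], [23]. Recent treatments of steepest feasible descent also add a mechanism against short steps [6], [16]. We know of no general convergence theorem for Algorithm I.1 itself.

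For Algorithm I.2, Lin [10] proved convergence on (1) by a counting argument. He assumed that $q$ is even and that all principal submatrices of $Q$ of order at most $q$ are positive definite. He asked whether the latter assumption can be removed, and noted that his proof needs a single equality constraint with coefficients $\pm1$. He attributed the difference from Zoutendijk's method to the exact solution of the subproblem.

For $q=2$, finite termination is due to Keerthi and Gilbert [9]. In that case the assumption on $Q$ was removed in [11], and further rules and rates are treated in [3] and [14]. Extensions to some formulations with disjoint equality constraints are in [12]. For larger $q$, the results that we know avoid the assumption by changing the method, through a proximal term [15] or a tolerance at the bounds [19]. Those for a general matrix $A$ use selection rules that measure the distance to the bounds [13], [21].

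This leaves open whether exact subproblem solutions really are a cure for jamming, and whether Zoutendijk's method needs a cure on typical problems. We answer both questions.

1) *Jamming of Algorithm I.1 is exceptional* (Theorem IV.5). Fix a polytope, a starting point, and an objective with Lipschitz gradient, convex or not. After almost every perturbation of the objective, all limit points are stationary. If the perturbed objective is strongly convex, the optimal face is identified and the rate is eventually linear. Linear perturbations suffice for the Armijo rule. For the exact rule we use a small random power series.

2) *Algorithm I.2 always converges under disjoint constraints* (Theorem V.1). If each variable occurs in at most one equality constraint, the method converges for every convex $f$, arbitrary coefficients, and every $q\ge2$. In particular, no assumption on $Q$ beyond semidefiniteness is needed. Up to row operations, no weaker condition on the directions of the columns of $A$ suffices for all $q$ (Theorem VI.1). Two equality constraints already permit failure for every $q\ge5$.

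3) *Failure of Algorithm I.2 need not be exceptional* (Theorem VI.2). For every $q\ge6$ there is a matrix $A$ with five rows such that the method, started at zero, fails for all objectives whose gradient is close to $-e$. These include the objective of (1) for every $Q$ when $C$ is small enough.

Section II studies the two direction problems, and Section III outlines the proofs. Sections IV and V contain the convergence proofs and Section VI the counterexamples. Section VII discusses what remains open.

## II. Analysis of the Direction Problems

The first lemma lets us replace the gradient by its limit.

*Lemma II.1:* Let $X$ be a finite union of polytopes and $g$ a vector. If $g'$ is close enough to $g$, every minimizer of $(g')^Td$ over $X$ also minimizes $g^Td$ over $X$.

*Proof:* The polytopes have finitely many vertices. Hence for $g'$ near $g$, a vertex that is best for $g'$ is best for $g$. A minimizer for $g'$ is a convex combination of vertices of one of the polytopes, all of which are best for $g'$. ■

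The lemma applies to both (3) and (4). There are finitely many cones $T(\alpha)$, so one neighborhood of $g$ serves for all $\alpha\in\Omega$.

The next property belongs to (3) only, because it uses the convexity of $K$. Similar monotonicity is familiar from steepest augmentation in linear programming [4].

*Lemma II.2:* Suppose that $d$ minimizes $g^Td$ over $T(\alpha)\cap K$, and that $\alpha'=\alpha+td\in\Omega$ with $t>0$. Then $g^Td'\ge g^Td$ for all $d'\in T(\alpha')\cap K$.

*Proof:* Consider a constraint that is active at $\alpha$. Either $h_i^Td<0$, or $h_i^Td=0$. In the second case it is active at $\alpha'$, so $h_i^Td'\le0$. Thus $(1-\lambda)d+\lambda d'\in T(\alpha)\cap K$ for small $\lambda>0$. The optimality of $d$ gives the result. ■

We now turn to (4). We say that (2) has *disjoint constraints* if, after an invertible row transformation, every column of $A$ has at most one nonzero entry. Equivalently, the distinct lines spanned by the nonzero columns are linearly independent.

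In this case multiply each variable by its nonzero coefficient, if it has one. Denote the new variables by $x$ and their bounds again by $l_i<u_i$. The indices split into *groups* $G$, on each of which $\sum_{i\in G}x_i$ is fixed, and *isolated* indices, whose columns are zero. The normalization in (4) becomes $|d_i|\le w_i$ for some $w_i>0$. Define

$$D(x)=\{i\mid x_i>l_i\},\qquad I(x)=\{i\mid x_i<u_i\}.$$

These are the variables that can decrease and increase. When the $w_i$ differ, sorting no longer solves (4), but the following structure remains.

*Lemma II.3:* Let $d$ solve (4) at $x$, with a vector $g$ in place of the gradient. Let $G$ be a group on which $d\ne0$, and put $S=\{i\in G\mid d_i<0\}$ and $R=\{i\in G\mid d_i>0\}$.

a) We have $\min_Sg_i\ge\max_Rg_i$.

b) If both sides equal $\lambda$, then $S\cup R$ contains every $i\in G\cap D(x)$ with $g_i>\lambda$ and every $i\in G\cap I(x)$ with $g_i<\lambda$.

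*Proof:* Both sets are nonempty because $d$ sums to zero on $G$. For $s\in S$ and $r\in R$, moving $d_s$ and $d_r$ toward zero by the same amount preserves feasibility. It would improve the value if $g_s<g_r$. This proves a).

For b), choose $s$ and $r$ with $g_s=g_r=\lambda$, and continue this move until one of the two components vanishes. The value is unchanged. Suppose that $i\in G\cap D(x)$ has $g_i>\lambda$ and $d_i=0$. Set $d_i=-\delta$ for a small $\delta>0$. Add $\delta$ to $d_s$ if it is still negative, and to $d_r$ otherwise. The new vector is feasible and has no more nonzero components than the original one. Its value is smaller by $\delta(g_i-\lambda)$, a contradiction. The other assertion is symmetric. ■

## III. Outline of the Proofs

Suppose that Algorithm I.1 jams at $\bar\alpha$. By Lemma II.2, the slopes $\nabla f(\bar\alpha)^Td^k$ are eventually monotone. They take finitely many values, so they are eventually equal. If the late directions span a space of dimension $v+1$, this gives $v$ independent equations for $\nabla f(\bar\alpha)$.

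On the other hand, a zigzag needs two walls. These confine $\bar\alpha$ to an affine set of dimension $v-1$, which is determined by an earlier iterate and finitely many discrete choices. There is one more equation than there are unknowns, so a random objective admits no solution. It matters here that we never enumerate the infinite sequences of directions, of which there may be uncountably many.

For Algorithm I.2 we follow Lin [10]: we study a long block of iterations on which the gradient is almost constant, and we count. Lemma II.3 shows that a step can add indices to $D(x)$ only by removing one with a larger gradient component, unless it finishes the work on a whole group. A symmetric statement holds for $I(x)$. A weighted count therefore decreases.

The counterexamples use two variables $a$ and $b$ near their lower bounds. Each subproblem sends one of them to zero and leaves half as much in the other. The limit of $q$ nonzero components keeps the method from choosing a direction that would end this exchange.

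## IV. Convergence Proofs for Zoutendijk's Method

In the first three lemmas, $\{\alpha^k\}$ is an infinite run of Algorithm I.1. The values $f(\alpha^k)$ decrease strictly, and all $d^k$ lie in a finite set of nonzero vectors that depends only on $\Omega$ and $K$. Let $\kappa=\max_{d\in K}\|d\|$.

*Lemma IV.1:* If a limit point $\bar\alpha$ is not stationary, then $\alpha^k\to\bar\alpha$.

*Proof:* Near $\bar\alpha$ we have $T(\alpha)\supseteq T(\bar\alpha)$. Hence there are $\delta,\rho>0$ with two properties. At all points of $\Omega$ within distance $2\rho$ of $\bar\alpha$, the optimal value of (3) is at most $-\delta$. The gradients at any two such points differ in norm by at most $\delta/(2\kappa)$.

If $\|\alpha^k-\bar\alpha\|\le\rho$, the derivative of $f(\alpha^k+td^k)$ is thus at most $-\delta/2$ for $0\le t\le\min(\bar t_k,\rho/\kappa)$. Taking $\delta'=\delta/2$ for the exact rule and $\delta'=\sigma\delta$ for the Armijo rule, we get

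$$f(\alpha^k)-f(\alpha^{k+1})\ge\delta'\min(t_k,\rho/\kappa). \tag{5}$$

Since $f(\alpha^k)$ decreases to $f(\bar\alpha)$, some $k_0$ satisfies

$$\|\alpha^{k_0}-\bar\alpha\|+\kappa\,\frac{f(\alpha^{k_0})-f(\bar\alpha)}{\delta'}<\rho .$$

By induction on $k\ge k_0$, the minimum in (5) is $t_k$ and the next iterate is again within distance $\rho$ of $\bar\alpha$. Hence $\sum t_k<\infty$, and the sequence converges. ■

*Lemma IV.2:* Suppose that $\alpha^k\to\bar\alpha$, and let $g=\nabla f(\bar\alpha)$. For all large $k$, $d^k$ minimizes $g^Td$ over $T(\alpha^k)\cap K$, and $g^Td^k$ equals a constant $\bar s\le0$. If $\bar\alpha$ is not stationary, then $\bar s<0$. If $\bar s<0$, all but finitely many steps are full.

*Proof:* The first claim is Lemma II.1. By Lemma II.2, $g^Td^k$ is then eventually nondecreasing. It takes finitely many values, so it becomes constant. As $T(\alpha^k)\supseteq T(\bar\alpha)$ for large $k$, the constant is negative when $\bar\alpha$ is not stationary.

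Let $\bar s<0$, and suppose that infinitely many steps are not full. Note that $t_k\to0$. Under the exact rule these steps satisfy $\nabla f(\alpha^{k+1})^Td^k=0$, which gives $\bar s=0$. Under the Armijo rule the trial step $t_k/\beta$ was rejected. The mean value theorem then gives $\bar s\ge\sigma\bar s$ in the limit. Both conclusions are false. ■

We say that a run *jams* if it is infinite, converges, and has $\bar s<0$. By the two lemmas, every run with a nonstationary limit point jams.

*Lemma IV.3:* Suppose that the run jams at $\bar\alpha$. For a large enough $k_0$, let

$$W=\operatorname{span}\{d^k\mid k\ge k_0\},\qquad V=\operatorname{span}\{d^k-d^{k_0}\mid k\ge k_0\},\qquad v=\dim V.$$

Then $\nabla f(\bar\alpha)\perp V$ and $\dim W=v+1$. Moreover, two constraints $i,j$ that are active at $\bar\alpha$ are linearly independent as functionals on $W$. Thus $v\ge1$, and $\bar\alpha$ lies in the affine set

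$$\{\alpha\in\alpha^{k_0}+W\mid h_i^T\alpha=c_i,\ h_j^T\alpha=c_j\}, \tag{6}$$

which has dimension $v-1$.

*Proof:* Choose $k_0$ so that for all $k\ge k_0$ the step is full, $g^Td^k=\bar s$, and every constraint active at $\alpha^k$ is active at $\bar\alpha$. Then $g\perp V$ and $g^Td^{k_0}\neq0$, so $\dim W=v+1$. Also $\bar\alpha-\alpha^k\in W$ for all $k\ge k_0$.

Let $i$ and $j$ be constraints that block steps $k_0$ and $k_0+1$. Both are active at $\bar\alpha$. At $\alpha^{k_0+1}$, constraint $i$ is active and $j$ is not. With $w=\bar\alpha-\alpha^{k_0+1}\in W$, we therefore have

$$h_i^Tw=0,\qquad h_j^Tw>0,\qquad h_i^Td^{k_0}>0.$$

These relations prove the independence. ■

The next lemma is a standard dimension count. For perturbation arguments of this kind applied to optimality conditions, see [18].

*Lemma IV.4:* Let $Z\subseteq R^{N-1}$. Let $H:Z\to R^{N\times n}$ and $\phi:Z\to R^N$ be locally Lipschitz, with $H(z)$ of rank $N$ for all $z$. The set of $\xi\in R^n$ such that $H(z)\xi=\phi(z)$ for some $z\in Z$ has measure zero.

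*Proof:* Cover $Z$ by countably many relatively open sets, on each of which a fixed $N\times N$ submatrix of $H$ is invertible. On such a set, a solution $\xi$ is a locally Lipschitz function of $z$ and of $n-N$ of its own coordinates. A locally Lipschitz image of a subset of $R^{n-1}$ has measure zero in $R^n$. ■

Fix a function $f_0$ whose gradient is Lipschitz on $\Omega$. We consider two perturbations:

$$f(\alpha)=f_0(\alpha)+\xi^T\alpha, \tag{7}$$

$$f(\alpha)=f_0(\alpha)+\sum_\nu\xi_\nu\alpha^\nu. \tag{8}$$

In (7), $\xi$ is any random vector with a density. In (8), $\alpha^\nu$ runs over all nonconstant monomials, and the $\xi_\nu$ are independent, each with a density on $[-\epsilon_\nu,\epsilon_\nu]$. We require $\sum_\nu\epsilon_\nu\|\alpha^\nu\|_{C^2}<\infty$, with norms taken on a ball that has $\Omega$ in its interior. This sum may be as small as we like. The resulting notion of almost every objective is in the spirit of prevalence [7].

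*Theorem IV.5:* Fix $\Omega$, $K$, $\alpha^1\in\Omega$, and $f_0$ as above. Use either the Armijo rule with (7), or the exact rule with (8). With probability one, every run of Algorithm I.1 has the following properties.

a) It stops at a stationary point, or all of its limit points are stationary.

b) If $f$ is strongly convex on $\Omega$ and the run is infinite, then $\alpha^k$ converges to the minimizer $\alpha^*$. There is a $\gamma<1$ such that for all large $k$, $\alpha^k$ has the same active constraints as $\alpha^*$ and

$$f(\alpha^{k+1})-f(\alpha^*)\le\gamma\,(f(\alpha^k)-f(\alpha^*)).$$

*Proof:* We show that with probability one no run jams. This implies a).

To a run that jams we attach a *record*, which consists of:

- the objects $k_0,W,V,i,j$ of Lemma IV.3;
- the directions $d^1,\dots,d^{k_0-1}$;
- for the Armijo rule, the number of rejected trials in each step $k<k_0$;
- for the exact rule, the set $J$ of steps $k<k_0$ that are not full, and a blocking constraint for each of the other steps $k<k_0$.

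For the Armijo rule put $J=\emptyset$. All records belong to a countable set that does not depend on $f$. It is enough to show that each one occurs with probability zero.

Fix a record and treat $\tau=(t_k)_{k\in J}$ as unknown. The points $\alpha^1,\dots,\alpha^{k_0}$ are affine functions of $\tau$ that do not involve $f$. Indeed, for the Armijo rule the record determines them. For the exact rule, a step either adds $t_kd^k$ with $k\in J$, or projects along $d^k$ onto a recorded hyperplane. By (6), the limit can then be written as $\bar\alpha(\tau,\zeta)$ for some $\zeta\in R^{v-1}$, where the affine map $\bar\alpha(\cdot,\cdot)$ depends only on the record.

If the record occurs, then $(\tau,\zeta)$ solves

$$\nabla f(\alpha^{k+1}(\tau))^Td^k=0\quad(k\in J),\qquad\nabla f(\bar\alpha(\tau,\zeta))\perp V. \tag{9}$$

These are $N=|J|+v$ equations in $N-1$ unknowns. The $|J|+1$ points in (9) belong to $\Omega$, and they are distinct because $f$ decreases strictly. Let $Z$ be the set of all $(\tau,\zeta)$ with these two properties.

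As in multijet transversality [5], we use interpolation at distinct points. Given distinct $z_0,\dots,z_{|J|}$ and a vector $u$, consider the polynomial

$$u^T(\alpha-z_0)\prod_{m=1}^{|J|}\frac{\|\alpha-z_m\|^2}{\|z_0-z_m\|^2}.$$

Its gradient is $u$ at $z_0$ and zero at the other points. Hence polynomials of degree at most $2|J|+1$ can have arbitrary gradients at $|J|+1$ distinct points.

Condition on the perturbation coefficients of degree greater than $2|J|+1$. In case (7) there are none. The system (9) is linear in the remaining coefficients, and by interpolation its matrix has rank $N$ everywhere on $Z$. Its data are locally Lipschitz in $(\tau,\zeta)$. By Lemma IV.4, it has a solution in $Z$ with conditional probability zero. The event is measurable, since $Z$ is a countable union of compact sets and the equations are continuous. Fubini's theorem completes the proof of a).

For b), we exclude one more null event. Let $F'$ be a proper face of a face $F$ of $\Omega$. Requiring $\nabla f(\alpha)$ to be orthogonal to the directions of $F$ at some $\alpha\in F'$ gives $\dim F$ equations in fewer unknowns. Applying Lemma IV.4 to the linear coefficients shows that, with probability one, this happens for no pair $F',F$.

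Now let $f$ be strongly convex with modulus $\mu$. By a), $\alpha^k\to\alpha^*$. Let $F$ be the face on which $\nabla f(\alpha^*)^T\alpha$ is minimal. By the preceding paragraph, $\alpha^*$ lies in the relative interior of $F$. The run does not jam, so $\bar s=0$ in Lemma IV.2, which means that $\alpha^k\in F$ for large $k$. Thus $\alpha^k$ eventually has the same active constraints as $\alpha^*$, and no late step is full.

Let $s_k=-\nabla f(\alpha^k)^Td^k$ and $E_k=f(\alpha^k)-f(\alpha^*)$. Let $\Lambda$ be a Lipschitz constant of $\nabla f$, and let $K$ contain the ball of radius $\kappa_0$ about the origin. Testing (3) with the direction toward $\alpha^*$ gives

$$s_k\ge\kappa_0E_k/\|\alpha^k-\alpha^*\|\ge\kappa_0\sqrt{\mu E_k/2}.$$

A step that is not full decreases $f$ by at least $s_k^2/(2\Lambda\kappa^2)$ under the exact rule, and by at least $2\beta\sigma(1-\sigma)s_k^2/(\Lambda\kappa^2)$ under the Armijo rule. In both cases the decrease is at least a fixed fraction of $E_k$. ■

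For an SVM the linear term is fixed, but the kernel matrix can play its role.

*Corollary IV.6:* Fix $y$ and $C$. For Lebesgue almost every positive semidefinite $Q$, Algorithm I.1 with the Armijo rule and $\alpha^1=0$ either stops at an optimum of (1) or has only optimal limit points.

*Proof:* A run that jams has $f(\bar\alpha)<f(0)$, so we may add the condition $\bar\alpha\ne0$ to the definition of $Z$. For such $\bar\alpha$, the map $Q\mapsto Q\bar\alpha$ from symmetric matrices to $R^l$ is onto. Hence Lemma IV.4 applies to (9), with the entries of $Q$ as $\xi$. ■

*Example IV.7:* The exceptional set in Theorem IV.5 can be nonempty. On $[0,1]^4$, with $K=[-1,1]^4$, consider the strictly convex function

$$f(u,w)=\tfrac58\|u\|^2-\tfrac18(e^Tu)^2+\tfrac12w^2-Mw,\qquad u\in R^3.$$

For large $M$, both rules take full steps in all directions with $d_w=1$. Let $\varphi=(\sqrt5-1)/2$. At $u=(0,t,t/\varphi)$ with $0<t\le1/4$ and $w<1$, the unique solution of (3) is $(1,-1,-1,1)$. A step of length $t$ leads to $u=(t,0,\varphi t)$. Up to a permutation, this is the same configuration with $t$ replaced by $\varphi t$. Starting from $t=1/4$ and $w=0$, we obtain $w\to1/(4-4\varphi)<1$, which is not optimal. The golden ratio is used as in nonterminating runs of the Ford–Fulkerson method [24].

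## V. Convergence Proof for the Decomposition Method

Under disjoint constraints, Algorithm I.2 has no exceptional convex objectives.

*Theorem V.1:* Suppose that (2) has disjoint constraints, that $q\ge2$, and that $f$ is convex and continuously differentiable on an open convex set containing $\Omega$. Then every run of Algorithm I.2 either stops at an optimum or has only optimal limit points.

*Proof:* We use the variables $x$ of Section II. Given a vector $g$, call a group $G$ *settled* at $x$ if $g_i\le g_j$ for all $i\in G\cap D(x)$ and $j\in G\cap I(x)$. Call an isolated index settled if no feasible change of that variable decreases $g^Tx$.

The point $x$ minimizes $g^Tx$ on $\Omega$ exactly when everything is settled. Otherwise there is a descent direction with at most two nonzero components. In particular, the algorithm stops only at an optimum.

Suppose that an infinite run has a nonoptimal limit point. Let $N=2^{l+2}$, and take a subsequence along which $(x^k,\dots,x^{k+N})\to(\bar x^0,\dots,\bar x^N)$. As $f(x^k)$ decreases, all $\bar x^m$ have the same nonoptimal value.

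We first show that they have the same gradient. The optimality of each subproblem solution gives, in the limit, $\nabla f(\bar x^{m+1})^T(\bar x^m-\bar x^{m+1})\ge0$. Convexity gives the reverse inequality. Thus the convex function $f(x)-\nabla f(\bar x^{m+1})^Tx$ takes the same value at $\bar x^m$ as at its unconstrained minimizer $\bar x^{m+1}$. Its gradient therefore vanishes at $\bar x^m$. So all $\bar x^m$ have a common gradient $g$, and $g^T(\bar x^m-\bar x^{m+1})=0$.

Number the indices so that $g_1\le\dots\le g_l$. Let $\delta>0$ be a lower bound on the gaps between distinct components of $g$. Take $k$ in the subsequence so large that each of the next $N$ iterations, written $x\to x^+$, satisfies the following.

1) The point $x$ does not minimize $g^Tx$ on $\Omega$.
2) The selected $d$ solves (4) with $g$ in place of the gradient (Lemma II.1).
3) Every strict inequality between two components of $g$, or between a component and zero, also holds for $\nabla f(x^+)$.
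4) We have $g^T(x-x^+)<\delta\min_i(u_i-l_i)$.

Let $G$ be a group that meets $B$. By 3) and the optimality of $x^+$, there is a threshold $\theta\in\{g_i\mid i\in B\cap G\}$ such that, for $i\in B\cap G$,

$$g_i>\theta\ \Rightarrow\ x_i^+=l_i,\qquad g_i<\theta\ \Rightarrow\ x_i^+=u_i. \tag{10}$$

Indeed, take the largest $g_i$ on $B\cap G\cap D(x^+)$, or the smallest $g_i$ on $B\cap G$ if that set is empty. For an isolated index in $B$, (10) holds with $\theta=0$, so it is settled at $x^+$.

Group sums are preserved. Hence $g^T(x-x^+)$ is the sum over $B$ of the terms $(g_i-\theta)(x_i-x_i^+)$, each with the threshold that belongs to $i$. By (10) these terms are nonnegative. It follows from 4) that a variable of a group with $g_i\ne\theta$ cannot move from one bound to the other.

A settled group stays settled. If it meets $B$, Lemma II.3a) shows that all its selected indices have one value $g_i=\lambda$. We have $g_i\le\lambda$ on $G\cap D(x)$ and $g_i\ge\lambda$ on $G\cap I(x)$. Moving variables with $g_i=\lambda$ preserves these inequalities.

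Let $U(x)$ consist of the members of unsettled groups and the unsettled isolated indices. Define

$$\Phi(x)=\sum_{i\in U(x)\cap D(x)}2^i+\sum_{i\in U(x)\cap I(x)}2^{l+1-i}.$$

This is an integer in $[0,N)$, and every index in $U(x)$ contributes to it. By 1) and 2), $g^Td<0$, so $B$ meets $U(x)$. A selected isolated index loses its contribution. We claim that the contribution of each unsettled group that meets $B$ also decreases. With $S$ and $R$ as in Lemma II.3, there are three cases.

*Case 1) $\theta<\min_Sg_i$.* By (10), all indices in $S$ leave $D$. None of them was at its upper bound, since it cannot move from bound to bound. Thus $S\cup R\subseteq I(x)$, and no index of $G$ enters $I$. Any index of $G$ that enters $D$ has $g_i\le\theta$, so it is smaller than every index in $S$. Since $\sum_{i<s}2^i<2^s$, the contribution decreases.

*Case 2) $\theta>\max_Rg_i$.* This is symmetric to Case 1).

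*Case 3) $\min_Sg_i\le\theta\le\max_Rg_i$.* By Lemma II.3a), all three numbers are equal. Lemma II.3b) and (10) then show that at $x^+$, every variable of $G$ with $g_i>\theta$ is at its lower bound and every one with $g_i<\theta$ is at its upper bound. The group becomes settled and loses its contribution.

Thus $\Phi$ decreases in each of $N$ consecutive iterations, which is impossible. ■

For (1) and even $q$, Joachims' sorting procedure solves (4) [10, Theorem II.3]. Theorem V.1 therefore contains the main theorem of [10], without its assumption on the submatrices of $Q$.

## VI. Limits of the Decomposition Method

In this section a bar denotes the mean of the components of a vector.

If a family of distinct lines through the origin is dependent, it contains lines spanned by a minimal dependent set of $n\ge3$ vectors. The following theorem is therefore a converse of Theorem V.1.

*Theorem VI.1:* Let $v_1,\dots,v_n$ be a minimal linearly dependent set with $n\ge3$, and let $q\ge n+2$. There is a problem (2) with a strictly convex quadratic objective, in which every column of $A$ is a nonzero multiple of some $v_j$, and a starting point from which Algorithm I.2 converges to a nonoptimal point. Problem (4) has a unique solution in every iteration.

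*Proof:* Scale the vectors so that $\sum v_j=0$, and let $r=q-n-1$. The variables are $a,b\in[0,1]$, together with $p,p'\in R^2$, $z\in R^r$, and $w_4,\dots,w_n$, whose components lie in $[-1,1]$. The constraint $A\alpha=0$ is

$$\left(\tfrac34(p_1+p_2)-a\right)v_1+\left(\tfrac34(p_1'+p_2')-b\right)v_2+\bar z\,v_3+\sum_{j\ge4}w_jv_j=0.$$

By minimality, it says that all $n$ coefficients equal $\bar z$. Let

$$\begin{aligned}f=-\bar z+\tfrac12\Big[&\bar z^2+(a+\tfrac12\bar z)^2+(b+\tfrac12\bar z)^2+(p_1-p_2)^2\\&+(p_1'-p_2')^2+\sum_i(z_i-\bar z)^2+\|A\alpha\|^2\Big].\end{aligned}$$

The bracket vanishes only at zero, so $f$ is strictly convex. For $0<s\le1/2$, let $X(s)$ be the feasible point

$$z_i=w_j=-s,\qquad a=s/2,\qquad b=0,\qquad p_i=-s/3,\qquad p_i'=-2s/3.$$

At $X(s)$, every $d$ with $Ad=0$ satisfies

$$\nabla f^Td=-(1+\tfrac54s)\bar d_z-\tfrac12s\,d_b=-(1+\tfrac34s)\bar d_z-\tfrac38s\,(d_{p_1'}+d_{p_2'}).$$

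The last expression is smallest over the cube exactly when $d_z=e$ and $d_{p'}=e$. This forces $d_{w_j}=1$ and $d_b=1/2$, which makes $q-1$ nonzero components. The equation $\frac34(d_{p_1}+d_{p_2})-d_a=1$ must then hold with a single nonzero component. The only way is $d_a=-1$ and $d_p=0$. Hence (4) has a unique solution, and $B$ consists of all variables except $p_1$ and $p_2$.

In the subproblem, $a=-s/2-\bar z$. Ignore for a moment all bounds except $a\ge0$. For given $\bar z$, the best choice has $b=-\bar z/2$, $p_1'=p_2'$, and all $z_i$ equal. What remains is

$$-\bar z+\tfrac12\bar z^2+\tfrac18(s+\bar z)^2,$$

which is strictly decreasing for $\bar z\le-s/2$. So the solution has $\bar z=-s/2$, $a=0$, and $b=s/4$, and it satisfies the ignored bounds.

This point is $X(s/2)$ with $(a,p)$ and $(b,p')$ exchanged. The problem is invariant under that exchange, so the iterates converge to zero. Zero is not optimal: the feasible points $z_i=w_j=t$, $p_i=p_i'=2t/3$, $a=b=0$ have $f=-t+O(t^2)$. ■

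Taking $n=3$ gives failure with two equality constraints for every $q\ge5$. This example uses a specially chosen objective, as does Example IV.7. The next one does not.

*Theorem VI.2:* For every $q\ge6$ there are a matrix $A$ with five rows and $l=2q+3$ columns, and an $\epsilon>0$, with the following property. Let $C>0$ and $\Omega=\{\alpha\mid A\alpha=0,\ 0\le\alpha_i\le C\}$. Suppose that $\|\nabla f+e\|_\infty\le\epsilon$ on $\Omega$. Then every run of Algorithm I.2 from $\alpha^1=0$ is infinite, problem (4) has a unique solution in every iteration, and

$$f(\alpha^k)\ge\min_\Omega f+C/2\qquad\text{for all }k.$$

In particular, this holds for $f=\frac12\alpha^TQ\alpha-e^T\alpha$ whenever $lC\max_{i,j}|Q_{ij}|\le\epsilon$.

*Proof:* Replacing $f(\alpha)$ by $f(C\alpha)/C$, we may take $C=1$. Let $r=q-5$ and $\eta=1/(2q)$. The variables are $u\in R^{q-1}$, $p,p'\in R^3$, $z\in R^r$, and scalars $a,b,\omega$. The five constraints are

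$$\begin{gathered}p_1-p_1'=p_2-p_2'=p_3-p_3',\qquad\bar z=\bar p+\bar p',\\ a=\eta\bar u-\bar p+\tfrac12\bar p',\qquad b=\tfrac12\bar p-\bar p'.\end{gathered} \tag{11}$$

The variable $\omega$ occurs in none of them. We will show that it is never selected. For $\epsilon\le1/2$, raising $\omega$ from zero to one decreases $f$ by at least $1/2$, so the stated bound will follow.

Choose $\epsilon\le1/2$ so small that, by Lemma II.1, every solution of (4) maximizes $e^Td$ over the feasible set of (4). It remains to find these maximizers. For $d$ with $Ad=0$, write $s=\bar d_p$, $s'=\bar d_{p'}$, and $\Gamma=r+5/2$. By (11),

$$e^Td=(q-1+\eta)\bar d_u+\Gamma(s+s')+d_\omega,\qquad d_{p_i}-d_{p_i'}=s-s'. \tag{12}$$

*The first iteration.* Here $d\ge0$. The vector with $d_u=e$, $d_a=\eta$, and all other components zero has $e^Td=q-1+\eta$. Let $d$ be at least as good. From $d_b\ge0$ we have $0\le s'\le s/2$.

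If $s>0$, all three $d_{p_i}$ are positive. Their sum is $3s\le4\eta$, because $d_a\ge0$. Then $e^Td\le q-3+4\eta$, which is too small. So $s=s'=0$, and only $d_u$, $d_a$, and $d_\omega$ can be nonzero. As $e^Td>1$, we have $d_u\ne0$ and $d_a=\eta\bar d_u>0$. Hence $e^Td\le q-1+\eta\bar d_u$. This forces $d_u=e$, which leaves no room for $d_\omega$.

The working set is thus $\{u,a\}$. Raising any $u_i$, and $a$ with it, decreases $f$. So $\alpha^2$ has $u=e$, $a=\eta$, and all other variables zero.

*Later iterations.* We prove by induction that

$$u=e,\qquad\omega=0,\qquad p=\bar p\,e,\qquad p'=\bar p'e, \tag{13}$$

and that exactly one of $a,b$ is positive. At any feasible point satisfying (13) we have $a+b+(\bar p+\bar p')/2=\eta$, and so $\sum z_i\le2\eta r<1$. Hence none of $p,p',z,a,b$ has a component at its upper bound.

Suppose that $a>0$ and $b=0$. Let $d^*$ have the nonzero components

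$$d_p^*=e,\qquad d_z^*=e,\qquad d_a^*=-1,\qquad d_b^*=\tfrac12.$$

It is feasible for (4), and $e^Td^*=\Gamma$. Let $d$ be feasible for (4) with $e^Td\ge\Gamma$. Since $d_u\le0$ and $d_\omega\le1$, (12) gives

$$\bar d_z=s+s'\ge1-1/\Gamma>1-1/r\ge0.$$

Thus all $r$ components of $d_z$ are nonzero, and at most five other components are nonzero.

From $d_b\ge0$ we get $s'\le s/2$. Therefore $s>0$, $s-s'>0$, and $d_a<0$. Each of the three pairs $(d_{p_i},d_{p_i'})$ also has a nonzero member. This accounts for four of the five components. A pair with only one nonzero member has $d_{p_i'}\le0$, by (12). There are two cases.

*Case 1) Some pair $i$ has two nonzero members.* Then $d_b=d_\omega=0$ and $d_u=0$. So $s'=s/2$ and $s+s'\ge1$, which give $s'\ge1/3$. The other two pairs have one nonzero member each, so $d_{p_i'}\ge3s'\ge1$. Then $d_{p_i}>1$, which is infeasible.

*Case 2) Every pair has one nonzero member.* Then $d_{p'}\le0$, and $d_b=s/2-s'>0$ is the fifth component. So $d_\omega=0$. As $d_u\le0$, $s\le1$, and $s'\le0$, the inequality $e^Td\ge\Gamma$ forces $d_u=0$, $s=1$, and $s'=0$. Hence $d=d^*$.

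The working set is therefore $\{p,z,a,b\}$. In the subproblem all $p_i$ increase by a common amount $t\in[0,a]$, while $(a,0)$ becomes $(a-t,t/2)$. Thus (13) is preserved. If $t<a$, the direction $d^*$ is still feasible, and $\nabla f^Td^*\le-\Gamma+\epsilon q<0$. So every solution of the subproblem has $t=a$. The new values of $(a,b)$ are $(0,a/2)$.

If $a=0$ and $b>0$, exchange the roles of $(p,a)$ and $(p',b)$. The term $\eta\bar u$ in (11) affects two steps of the argument. First, $s\le s'/2$ now follows from $d_a\ge0$ together with $d_u\le0$. Second, in Case 2) we get $d_a-\eta\bar d_u=s'/2-s>0$, so the fifth nonzero component is $d_a$ or belongs to $d_u$. In either event $d_\omega=0$, and the rest is unchanged. The new values of $(a,b)$ are $(b/2,0)$. This completes the induction. ■

On this polytope, take $f_0=-e^T\alpha$ and any sufficiently small perturbation (7) or (8). Algorithm I.1, with the corresponding step rule, has only stationary limit points with probability one. Algorithm I.2, from the same starting point zero, fails for every value of the perturbation.

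## VII. Conclusion and Discussion

The two algorithms converge for different reasons. Zoutendijk's method has a convex direction problem. It can jam only through an overdetermined system of ties, which almost no objective satisfies. The decomposition method gives up this convexity by limiting the number of nonzero components. Under disjoint constraints, exact subproblem solutions more than make up for the loss, and the method converges for every convex objective. Under general constraints they do not, and its failure can survive all small perturbations of the objective. An extension of SVM$^{\text{light}}$ to such problems thus needs a different selection rule, such as those of [13] and [21].

Theorem IV.5 has three limitations. It needs a polyhedral normalization, so it does not cover the Euclidean one used in [22]. It gives no bound on the number of iterations before the linear rate begins. Finally, for the exact rule it perturbs by a power series, and we have not shown that perturbing a quadratic program within the class of quadratic programs suffices.

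For the decomposition method, Theorem VI.1 does not treat $q=n$ or $q=n+1$. We also do not know the smallest number of equality constraints for which failure can occur on an open set of convex objectives. For $q\ge6$, Theorems V.1 and VI.2 place it between two and five.
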